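# Rough Losses Make Gibbs Learning Frozen and Unstable at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning with discrete weights is often analyzed through the Gibbs posterior. For the binary perceptron, statistical physics predicts that a typical posterior sample lies at the bottom of a deep, narrow well at every temperature, unless the loss is sufficiently smooth. We prove this prediction for bounded monotone losses with a jump or with a cusp of exponent below $1/2$. It follows from a general principle: for every prior, temperature and sample density, with random labels or a noisy teacher, a posterior sample that overfits is frozen with high probability. The exponent $1/2$ is sharp, and at high temperature we give a necessary and sufficient condition on the loss. For the same rough losses, we show that the posterior is Wasserstein-stable under replacing one example if and only if its generalization gap vanishes. Finally, we establish transport disorder chaos for the half-space perceptron at every temperature and density, and find the noise scale at which it begins. Consequently, no temperature is high enough for a stable algorithm to sample from this posterior.

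## 1 Introduction

Networks with quantized weights are cheap to store and evaluate, but they are hard to train. The basic model of this difficulty is the binary perceptron, in which $N$ weights, each a sign, must fit $\alpha N$ random examples. Krauth and Mézard (1989) and Huang and Kabashima (2014) predicted that its typical zero-error solutions are *frozen*, meaning that they are far from all other solutions. This is now a theorem, first for the symmetric model (Perkins and Xu, 2021; Abbe et al., 2021) and recently for half-spaces (Gong and Li, 2026). In the symmetric model, El Alaoui and Gamarnik (2025) deduced that stable algorithms cannot sample solutions.

A natural response is to tolerate errors. One fixes a loss and an inverse temperature $\beta$, and samples the weights from the Gibbs posterior. In the Sherrington–Kirkpatrick model, for instance, a stable algorithm does sample at high temperature (El Alaoui et al., 2022). For the perceptron, Malatesta et al. (2026) predicted by a non-rigorous calculation that freezing survives at *every* finite temperature, and that it is governed by the regularity of the loss at the decision boundary. As far as we know, this prediction has not been proved, and it was not known whether stable sampling becomes possible at high temperature.

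In this paper we answer both questions. Informally, our main result is the following.

> *If the loss is rough, then at every temperature and for every prior, a Gibbs sample that overfits is an isolated minimum of the training loss, surrounded by a barrier of linear height. As a result, any algorithm that approximates an overfitting posterior is unstable under the replacement of a single example.*

With random labels and the uniform prior, overfitting occurs for all $\alpha,\beta>0$, including densities above the storage capacity. In that setting the conclusion is therefore unconditional. We also locate the boundary of the phenomenon. For the loss $\min\{1,(\kappa-x)_+^h\}$ it lies at $h=1/2$, so making the loss continuous does not by itself remove freezing.

Our proof uses neither a formula for the free energy nor contiguity with a planted model. It reweights each configuration by its advantage over distant competitors, and then analyzes one example at a time by a reflection.

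## 2 Preliminaries

**Notation.** The weights lie in $\Sigma_N=\{\pm N^{-1/2}\}^N$. We use the metric $t(\sigma,\tau)=1-\langle\sigma,\tau\rangle$, which equals $2k/N$ at Hamming distance $k$. The data $G=(g_1,\dots,g_m)$ consist of $m=\lfloor\alpha N\rfloor$ i.i.d. vectors, each an input multiplied by its label.

**Assumption 2.1.** Each $g_i$ has density $f(\langle w,g\rangle)$ with respect to $\mathcal N(0,I_N)$, where $f$ is $K$-Lipschitz, $K^{-1}\le f\le K$, and $\|w\|_\infty\le K/\sqrt N$.

The case $f\equiv1$ is the classical model with *random labels*. Suppose instead that a teacher labels a Gaussian input $x$ positively with probability $p(\langle w,x\rangle)$. Then $f(y)=p(y)+1-p(-y)$, so the conditions on $f$ hold when $p$ is Lipschitz and bounded away from $0$ and $1$.

**Gibbs Learning.** Throughout, the loss $\ell:\mathbb R\to[0,1]$ is monotone and nonconstant. Define

$$H(\sigma)=\sum_{i=1}^m\ell(\langle g_i,\sigma\rangle),\qquad L(\sigma)=\mathbb E\,\ell(\langle g_1,\sigma\rangle),\qquad \mathrm{gap}(\sigma)=L(\sigma)-\frac{H(\sigma)}m .$$

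For a data-independent prior $\pi$ on $\Sigma_N$ and $\beta\in(0,\infty)$, the posterior is

$$\mu_G(\sigma)=\frac{u(\sigma)}{Z},\qquad u(\sigma)=\pi(\sigma)e^{-\beta H(\sigma)},\qquad Z=\sum_\rho u(\rho).$$

We write $\boldsymbol\sigma$ for a sample from $\mu_G$. Probabilities are over both $G$ and $\boldsymbol\sigma$, and $\mathrm{gen}=\mathbb E\,\mathrm{gap}(\boldsymbol\sigma)$ is the expected generalization gap. Constants, and the meaning of "large $N$", may depend on $\ell,K,\alpha,\beta$ and on tolerances named in a statement. They never depend on $\pi$.

**Roughness and Freezing.** Let $D(t)=\mathbb E(\ell(\xi)-\ell(\xi'))^2$, where $\xi,\xi'$ are standard Gaussians with correlation $1-t$.

**Definition 2.1 (Rough Loss).** The loss is *rough with exponent* $a\in(0,1)$ if $D(t)\ge ct^a$ on $[0,1]$ for some $c>0$.

Suppose that $|\ell(\kappa-r)-\ell(\kappa+r)|\ge cr^h$ for all small $r>0$, where $0\le h<1/2$. Then $\ell$ is rough with $a=h+1/2$, because the event $\{\xi\le\kappa-\sqrt t,\ \xi'\ge\kappa+\sqrt t\}$ has probability of order $\sqrt t$. This covers every loss with a jump.

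In the other direction, conditioning on $\xi-\xi'$ gives $D(t)\le C\,\mathbb E\|\ell(\cdot+\sqrt{2t}\,\xi)-\ell\|_{L^2(\mathbb R)}^2$ for $t\le 1$. Hence the zero-one loss $\mathbf 1\{x<\kappa\}$ has $D(t)\asymp\sqrt t$, and $\min\{1,(\kappa-x)_+^h\}$ has $D(t)=O(t\log(1/t))$ as $t\to0$ when $h\ge1/2$. Lipschitz losses have $D(t)=O(t)$.

**Definition 2.2 (Frozen Configuration).** A configuration $\sigma$ is *$(c,\delta)$-frozen* if

$$H(\tau)-H(\sigma)>c\,m\,D(t(\sigma,\tau))\quad\text{for all }\tau\in\Sigma_N\text{ with }0<t(\sigma,\tau)\le\delta .$$

**Wasserstein Distance.** Let $W$ be the 1-Wasserstein distance on Euclidean $\mathbb R^N$. For laws on $\Sigma_N$ we have $W\le2\,\mathrm{TV}\le 2$. Let $G^{(1)}$ be $G$ with $g_1$ replaced by an independent copy $g_1'$. For a randomized algorithm with output law $\nu_G$, define

$$\mathrm{err}(\nu)=\mathbb E\,W(\nu_G,\mu_G),\qquad \mathrm{stab}(\nu)=\mathbb E\,W(\nu_G,\nu_{G^{(1)}}).$$

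We also use the perturbed data $G_s=(1-s)G+\sqrt{1-(1-s)^2}\,\widetilde G$, where $\widetilde G$ is an independent standard Gaussian matrix. We write $H_s$ for the training loss on $G_s$.

## 3 Main Results

In this section we address the following question.

> *For which losses does the posterior remain frozen at positive temperature, and what error must a stable algorithm then incur?*

We start with an example, and then state our results on freezing and on stability. All proofs are in Appendix A.

**A Simple Example.** The example shows both the mechanism behind freezing and the obstacle to proving it.

**Example 3.1.** Take random labels and the zero-one loss, and fix $\sigma,\tau$ at Hamming distance $k\le N/2$. Suppose that $\sigma$ is *planted*, so that the examples are independent with density proportional to $e^{-\beta\ell(\langle g,\sigma\rangle)}$ relative to the Gaussian. Each of the two ways in which $\sigma$ and $\tau$ can disagree has Gaussian probability $D(2k/N)/2$. Therefore

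$$\mathbb E[H(\tau)-H(\sigma)]=\frac{m(1-e^{-\beta})D(2k/N)}{2\,\mathbb Ee^{-\beta\ell(\xi)}}\asymp\sqrt{kN}.$$

For small $k/N$ this exceeds the entropy $k\log(eN/k)$, which suggests freezing.

However, the true law of $G$ given $\boldsymbol\sigma=\sigma$ carries an additional factor $1/Z$. If $\pi$ is a point mass, this factor cancels the planting exactly, and $H(\tau)\le H(\sigma)$ with probability at least $1/2$.

### 3.1 Freezing under Rough Losses

The point-mass learner in Example 3.1 does not overfit. Our first theorem shows that this is the only way to avoid freezing.

**Theorem 3.1.** Let $\ell$ be rough, $\alpha,\beta>0$ and $\gamma\in(0,1]$. There are $c,\delta>0$ such that, for large $N$ and every prior,

$$\Pr\big(\mathrm{gap}(\boldsymbol\sigma)\ge\gamma\text{ and }\boldsymbol\sigma\text{ is not }(c,\delta)\text{-frozen}\big)\le e^{-cND(1/N)}.$$

Overfitting is easy to verify in the standard settings, and it does not require roughness.

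**Proposition 3.1.** Let $\pi$ be uniform. In each case below there are $\gamma,c>0$ such that the conclusion holds for large $N$.

1. If $\alpha\beta<\log2$, then $\mathrm{gen}\ge\gamma$.
2. With random labels and any $\alpha,\beta>0$, we have $\Pr(\mathrm{gap}(\boldsymbol\sigma)<\gamma)\le e^{-cN}$.

**Corollary 3.1.** Take random labels, the uniform prior and a rough loss. For all $\alpha,\beta>0$ there are $c,\delta>0$ such that, for large $N$, the sample $\boldsymbol\sigma$ is $(c,\delta)$-frozen with probability at least $1-e^{-cND(1/N)}$.

**Remark.** For the zero-one loss at any margin, the corollary holds with probability $1-e^{-\Omega(\sqrt N)}$. It says that flipping *any* $k\le\delta N/2$ weights adds $\Omega(\sqrt{kN})$ training errors. This holds even when $\beta$ is so small that the sample is barely better than a random guess.

### 3.2 The Exact Smoothness Threshold

We next ask how much smoothness is needed to remove these wells. Let $J$ be the number of single-weight flips of $\boldsymbol\sigma$ that do not increase $H$.

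**Theorem 3.2.** Let $\pi$ be uniform, and consider the condition

$$\lim_{t\to0}\frac{D(t)}{t\log(1/t)}=\infty. \tag{1}$$

1. If (1) holds and $\alpha\beta<\log2$, there are $c,\delta>0$ such that, for large $N$, the sample $\boldsymbol\sigma$ is $(c,\delta)$-frozen with probability at least $1-e^{-cND(1/N)}$.
2. For every loss, all $\alpha,\beta>0$ and $N\ge2$, we have $\mathbb EJ\ge\frac N4e^{-C\alpha\beta ND(1/N)}$. Here $C=C(\ell,K,\beta)$ is nondecreasing in $\beta$.

Consequently, (1) holds if and only if $\mathbb EJ\to0$ for all $\alpha,\beta>0$ with $\alpha\beta<\log2$.

**Remark.** For the losses $\min\{1,(\kappa-x)_+^h\}$, condition (1) holds exactly when $h<1/2$. Since $\Pr(J\ge1)\ge\mathbb EJ/N$, part 2 also shows that the probability in Corollary 3.1 is optimal up to the constant in the exponent. For a Lipschitz loss, it shows that with probability bounded away from zero, $\boldsymbol\sigma$ is not even a strict local minimum.

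### 3.3 The Cost of Stability

A frozen posterior cannot adapt to a new example by a small change of the weights. It has to move mass between distant wells, which leads to the following tradeoff.

**Theorem 3.3.** Let $\ell$ be rough and $\alpha,\beta,\varepsilon>0$. There is $c>0$ such that, for large $N$ and every prior with $\mathrm{gen}\ge\varepsilon$, every algorithm satisfies

$$2\,\mathrm{err}(\nu)+\mathrm{stab}(\nu)\ \ge\ \mathrm{stab}(\mu)\ \ge\ c .$$

Conversely, $\mathrm{stab}(\mu)\le\sqrt{2\beta\,\mathrm{gen}}$ always holds. Hence, along any sequence of priors, $\mathrm{stab}(\mu)\to0$ if and only if $\mathrm{gen}\to0$.

**Remark.** The lower bound says that replacing one of the $\alpha N$ examples flips $\Omega(N)$ weights on average, under every coupling. The usual argument from stability to generalization does not give this. Since $\|g_i\|\approx\sqrt N$, it only yields $\mathrm{stab}(\mu)\gtrsim\mathrm{gen}/\sqrt N$, even for a Lipschitz loss.

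### 3.4 Extension to Gaussian Perturbations

The stability of a sampler is usually measured under a small Gaussian perturbation of all the data. For this notion we determine the scale at which the posterior starts to move.

**Theorem 3.4.** Take random labels, the uniform prior, a rough loss and any $\alpha,\beta>0$. There are $c,C>0$ such that

$$\liminf_{N\to\infty}\mathbb E\,W(\mu_G,\mu_{G_{s_N}})\ge c\quad\text{whenever } s_N\in(0,1]\text{ and }ND(s_N)\to\infty,$$

and $\mathbb E\,W(\mu_G,\mu_{G_s})\le C\sqrt{ND(s)}$ for all $s\in(0,1]$.

**Corollary 3.2.** In the setting of Theorem 3.4, $\liminf_N\mathrm{err}(\nu)\ge c/2$ in each of the following cases.

1. $\mathbb E\,W(\nu_G,\nu_{G_{s_N}})\to0$ for some sequence with $ND(s_N)\to\infty$.
2. The output has bounded second moment and, for each random seed, is a polynomial in $G$ of degree at most $d_N=o(N^{1/a})$.

**Remark.** For the zero-one loss, chaos begins at $s\asymp N^{-2}$, and polynomials of degree $o(N^2)$ fail. These are lower bounds for stable algorithms only. Disorder chaos does not in general exclude polynomial-time sampling (Ma and Schramm, 2025).

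## 4 Related Work

**Freezing in the Perceptron.** Perkins and Xu (2021) and Abbe et al. (2021) prove freezing for the symmetric model by transferring a first-moment calculation from the planted model. The comparison of $\sqrt{kN}$ with $k\log(eN/k)$, which we also use, comes from that line of work and from Aubin et al. (2019). The closest rigorous result is that of Gong and Li (2026), who prove isolation of typical solutions for a general class of perceptrons, including half-spaces and non-Gaussian data. These results concern hard constraints, under which a nearby configuration is excluded as soon as it violates one example. At positive temperature a nearby configuration also *corrects* errors, and one must control the difference of two quantities of the same order.

Horner (1992) studied glassy learning dynamics at positive temperature. Malatesta et al. (2026) predicted freezing at all temperatures and its dependence on the loss. Corollary 3.1 and Theorem 3.2 give a rigorous form of that prediction for monotone losses.

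**Stability and Sampling.** A chain of Wasserstein triangle inequalities shows that an algorithm with similar output laws on two inputs must err when the two targets are far apart. Zhao (2021) used this chain to bound the error of fair regressors. El Alaoui et al. (2022) used it to derive hardness of sampling from disorder chaos, and we apply it in the same way. El Alaoui and Gamarnik (2025) proved disorder chaos for the symmetric perceptron at zero temperature and below capacity, for $s\gtrsim(\log N/N)^2$. Demyanenko et al. (2025) studied diffusion samplers for perceptrons by the replica method. Gong et al. (2026) proved limits on stable algorithms that search for isolated solutions.

Replace-one stability is a standard route to generalization bounds (Bousquet and Elisseeff, 2002), and Raginsky et al. (2016) studied a Wasserstein version. Our identity (9) is a replace-one form of the relation between Gibbs generalization and KL divergence in Aminian et al. (2021).

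## 5 Conclusion

For rough losses, a Gibbs learner with binary weights can overfit only by freezing. This makes Wasserstein stability equivalent to generalization, and it rules out stable sampling at every temperature in the classical model.

Some cases remain open. We do not treat $\beta=\infty$ or noiseless teachers. For losses that satisfy (1) but are not rough, we prove freezing only for the uniform prior with $\alpha\beta<\log2$. When (1) fails but $D(t)/t$ is unbounded, our converse controls $\mathbb EJ$ and not the typical value of $J$.

## A Missing Proofs

We first collect some elementary facts. Let $\hat\ell_j$ be the coefficients of $\ell$ in the orthonormal Hermite basis, and put $\Phi(q)=\sum_{j\ge0}\hat\ell_j^2q^j$. At correlation $q$ we have $\mathbb E\,\ell(\xi)\ell(\xi')=\Phi(q)$, so

$$D(t)=2\big(\Phi(1)-\Phi(1-t)\big).$$

Thus $D$ is continuous, increasing and concave on $[0,1]$, with $D(0)=0$. The ratio $R(t):=D(t)/t$ is nonincreasing on $(0,1]$ and is at least $D(1)>0$. Moreover, $D(1-q)\ge D(1)(1-|q|)$ for $|q|\le1$.

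Let $\sigma^S$ denote $\sigma$ with the coordinates in $S$ flipped. Define the ball and the far set

$$B_\delta(\sigma)=\{\tau:t(\sigma,\tau)\le\delta\},\qquad F_\delta(\sigma)=\{\rho:|\langle\sigma,\rho\rangle|<1-\delta\}.$$

The complement of $F_\delta(\sigma)$ is $B_\delta(\sigma)\cup B_\delta(-\sigma)$. For $\delta\le1$ we have $V_\delta:=|B_\delta(\sigma)|\le e^{N\delta\log(e/\delta)}$.

Rough losses satisfy (1). Under (1), for each $c>0$, every small enough $\delta$ and large $N$,

$$\sum_{S:\ 0<2|S|/N\le\delta}e^{-cmD(2|S|/N)}\le Ne^{-cmD(2/N)/2}\le e^{-cmD(2/N)/4}. \tag{2}$$

The first inequality uses $Nt\log(e/t)\le cmD(t)/2$ for $t\le\delta$. The second uses $mD(2/N)/\log N\to\infty$.

### A.1 A Reflection Estimate

Fix $\sigma\in\operatorname{supp}\pi$, a set $F\subseteq\Sigma_N$, a number $b\ge0$ with $b+\pi(F)>0$, and $\lambda\in(0,1]$. All of these are deterministic. Put

$$\psi(x)=\min\{x,x^\lambda\},\qquad \Psi=\psi\Big(\frac{u(\sigma)}{b+\sum_{\rho\in F}u(\rho)}\Big).$$

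Let $Q$ be the law of $(G,\widetilde G)$ reweighted by $\Psi/\mathbb E\Psi$.

**Lemma A.1.** Fix $\tau\in\Sigma_N$ and $s\in[0,1]$, and suppose that $t:=1-(1-s)\langle\sigma,\tau\rangle\in(0,1]$.

1. We have $\mathbb E_Q[H_s(\tau)-H(\sigma)]\le C_0mD(t)$, where $C_0=C_0(\ell,K,\beta)$ is nondecreasing in $\beta$.
2. There are $A\ge2$ and $c_0>0$, depending only on $\ell,K,\beta,\lambda$, with the following property. If $F=F_\delta(\sigma)$ for some $\delta\in(0,1)$ and $R(t)\ge AR(\delta)$, then
$$Q\big(H_s(\tau)-H(\sigma)\le c_0mD(t)\big)\le e^{-c_0mD(t)}.$$

*Proof.* **Step 1: geometry.** Regard an example as $z=(g,\tilde g)\in\mathbb R^{2N}$, and identify $\rho\in\mathbb R^N$ with $(\rho,0)$. Let $\mathbb E_0$ denote standard Gaussian expectation in $z$. Put $r=1-s$ and $v=(r\tau,\sqrt{1-r^2}\,\tau)$. Then $v$ is a unit vector with $\|\sigma-v\|^2=2t$.

Since $\|\sigma-r\tau\|_1=t\sqrt N$, we have

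$$|\langle\sigma-v,\rho\rangle|\le t\quad(\rho\in\Sigma_N),\qquad |\langle\sigma-v,w\rangle|\le Kt. \tag{3}$$

Let $n=(\sigma-v)/\sqrt{2t}$ and $z^*=z-2\langle z,n\rangle n$. This reflection exchanges $\sigma$ and $v$. Define

$$\Delta_\rho(z)=\ell(\langle z^*,\rho\rangle)-\ell(\langle z,\rho\rangle).$$

Then $H_s(\tau)-H(\sigma)=\sum_i\Delta_\sigma(z_i)$ and $\mathbb E_0\Delta_\sigma^2=D(t)$.

We need three bounds. First, for any $\rho\in\Sigma_N$, (3) gives $\mathbb E_0\Delta_\rho^2=D(2\langle\rho,n\rangle^2)\le D(t)$. Hence $\mathbb E_0|\Delta_\sigma\Delta_\rho|\le D(t)$.

Second, $\langle z^*-z,\rho\rangle=-2\langle z,n\rangle\langle\rho,n\rangle$ and $\ell$ is monotone. So the product $\Delta_\sigma\Delta_\rho$ never changes sign, and

$$\mathbb E_0|\Delta_\sigma\Delta_\rho|=|\mathbb E_0\Delta_\sigma\Delta_\rho|=2\,\big|\Phi(\langle\sigma,\rho\rangle)-\Phi(\langle v,\rho\rangle)\big|.$$

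Suppose that $\rho\in F_\delta(\sigma)$ and $t\le\delta/2$. By (3), the two arguments differ by at most $t$, and both have absolute value at most $1-\delta/2$. In that range, nonnegativity of the coefficients and convexity on $[0,1]$ give $|\Phi'|\le\Phi'(1-\delta/2)\le D(\delta/2)/\delta\le R(\delta)$. Therefore

$$\mathbb E_0|\Delta_\sigma\Delta_\rho|\le2tR(\delta). \tag{4}$$

Third, $\Delta_\sigma(z)\langle z,n\rangle$ also never changes sign, so $\mathbb E_0|\Delta_\sigma\langle z,n\rangle|=|\hat\ell_1|\sqrt{2t}\le\sqrt{2t}$. Write $f$ for $f(\langle w,z\rangle)$, and let a star denote evaluation at $z^*$. By (3),

$$\mathbb E_0\big[|\Delta_\sigma|\,|f-f^*|\big]\le2K\,|\langle w,n\rangle|\sqrt{2t}\le2K^2t. \tag{5}$$

**Step 2: one example.** Condition on all examples but one. As a function of the remaining example, $\Psi=\psi(xe^{\omega(z)})$, where

$$\omega(z)=-\beta\ell(\langle z,\sigma\rangle)-\log y(z),\qquad y(z)=p_0+\sum_{\rho\in F}p_\rho e^{-\beta\ell(\langle z,\rho\rangle)}.$$

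Here $x>0$ and the probability vector $(p_0,(p_\rho)_{\rho\in F})$ depend only on the other examples. Note that $y\in[e^{-\beta},1]$ and $|\omega|\le\beta$.

Let $k(\omega)=\psi(xe^\omega)/\psi(x)$. On $[-\beta,\beta]$ we have $e^{-\beta}\le k\le e^\beta$, and $\lambda e^{-\beta}\le k'\le e^\beta$ almost everywhere. Under $Q$, the conditional density of $z$ relative to the Gaussian is $fk(\omega)/\Lambda$, with normalizer $\Lambda\in[e^{-\beta},e^\beta]$. Since $\Delta_\sigma^*=-\Delta_\sigma$, the conditional mean of $\Delta_\sigma$ is

$$M=\frac1{2\Lambda}\,\mathbb E_0\big[\Delta_\sigma\,\big(fk(\omega)-f^*k(\omega^*)\big)\big].$$

Set $\omega'=\omega-\beta\Delta_\sigma=-\beta\ell(\langle z,v\rangle)-\log y\in[-\beta,\beta]$, and decompose

$$fk(\omega)-f^*k(\omega^*)=f\,[k(\omega)-k(\omega')]+f\,[k(\omega')-k(\omega^*)]+(f-f^*)\,k(\omega^*).$$

We bound the three terms in turn.

- The first, multiplied by $\Delta_\sigma$, lies between $K^{-1}\lambda\beta e^{-\beta}\Delta_\sigma^2$ and $K\beta e^\beta\Delta_\sigma^2$.
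- The second has absolute value at most $Ke^\beta|\log y-\log y^*|\le K\beta e^{2\beta}\sum_\rho p_\rho|\Delta_\rho|$.
- The third is controlled by (5).

Put $E=\max_{\rho\in F}\mathbb E_0|\Delta_\sigma\Delta_\rho|$, with $E=0$ if $F$ is empty. With $c_1=\lambda\beta e^{-2\beta}/(2K)$ and $C_1=K^2(1+\beta)e^{3\beta}$, we obtain

$$c_1D(t)-C_1(E+t)\ \le\ M\ \le\ C_1\big(D(t)+E+t\big).$$

Part 1 follows from $E\le D(t)$ and $t\le D(t)/D(1)$.

**Step 3: all examples.** Take $A=\max\{2,\ 2C_1(2+1/D(1))/c_1\}$. Since $R$ is nonincreasing and $D$ is increasing, $R(t)\ge AR(\delta)$ forces $t\le\delta/2$. By (4), $E+t\le(2+1/D(1))\,tR(\delta)$, and hence $M\ge c_1D(t)/2$.

The conditional second moment of $\Delta_\sigma$ is at most $Ke^{2\beta}D(t)$. Let $\theta=\min\{1,c_1/(4Ke^{2\beta})\}$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get

$$\mathbb E_Q\big[e^{-\theta\Delta_\sigma(z_i)}\mid(z_j)_{j\ne i}\big]\le e^{-\theta c_1D(t)/4}.$$

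The right side is deterministic, so the $m$ factors can be removed one at a time:

$$\mathbb E_Q\,e^{-\theta\sum_i\Delta_\sigma(z_i)}\le e^{-\theta c_1mD(t)/4}.$$

Markov's inequality gives part 2 with $c_0=\theta c_1/8$. ∎

### A.2 Proof of Theorem 3.1

We choose the weights in Lemma A.1 so that they dominate the posterior on overfitting configurations and have bounded total expectation. Set $\lambda=\min\{1,\gamma/(4\beta)\}$. For $\sigma\in\operatorname{supp}\pi$, define

$$b(\sigma)=\pi(\sigma)e^{-\beta m(L(\sigma)-\gamma)},\qquad X_\delta(\sigma)=\frac{u(\sigma)}{b(\sigma)+\sum_{\rho\in F_\delta(\sigma)}u(\rho)},\qquad \Psi_\delta(\sigma)=\psi(X_\delta(\sigma)).$$

Sums over $\sigma$ below range over $\operatorname{supp}\pi$. The weights $\Psi_\delta(\sigma)$ are bounded for each $N$, and they are nondecreasing in $\delta$.

Observe that $u(\sigma)\ge b(\sigma)$ exactly when $\mathrm{gap}(\sigma)\ge\gamma$. In that case the denominator of $X_\delta(\sigma)$ is at most $2Z$, so

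$$\mu_G(\sigma)\,\mathbf 1\{\mathrm{gap}(\sigma)\ge\gamma\}\le2\Psi_\delta(\sigma). \tag{6}$$

**Lemma A.2.** For every $\sigma$ and $\delta$, we have $\mathbb E\Psi_\delta(\sigma)\le(4/\gamma)\,\mathbb E\min\{X_\delta(\sigma),1\}$.

*Proof.* Write $X=X_\delta(\sigma)$ and $Y=X^\lambda\mathbf 1\{X>1\}$. Let $X',Y'$ be the same quantities for $G^{(1)}$. If $X>1$, then $\mathrm{gap}(\sigma)>\gamma$. By exchangeability of the examples,

$$\gamma\,\mathbb EY\le\mathbb E[Y\,\mathrm{gap}(\sigma)]=\tfrac12\,\mathbb E\big[(Y-Y')\big(\ell(\langle g_1',\sigma\rangle)-\ell(\langle g_1,\sigma\rangle)\big)\big]\le\mathbb E(Y-Y')_+ .$$

We always have $X'\ge e^{-2\beta}X$. So if $X>e^{2\beta}$, then $(Y-Y')_+\le2\beta\lambda Y\le\gamma Y/2$. Otherwise $Y\le e^{2\beta\lambda}\mathbf 1\{X>1\}\le2\cdot\mathbf 1\{X>1\}$. It follows that $\mathbb EY\le(4/\gamma)\Pr(X>1)$. Adding $\mathbb E[X\mathbf 1\{X\le1\}]$ completes the proof. ∎

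**Lemma A.3.** Let $\delta<1/4$. For every $G$,

$$\sum_\sigma\min\{X_\delta(\sigma),1\}\le2+2V_{2\delta}.$$

If the sum is restricted to a set whose distinct points are at distance greater than $\delta$, then it is at most $8$.

*Proof.* Call $\sigma$ *light* if $\mu_G(F_\delta(\sigma))\ge1/2$, and *heavy* otherwise. A light point has $X_\delta(\sigma)\le2\mu_G(\sigma)$, so light points contribute at most $2$.

For two heavy points, the complements of their far sets intersect. Hence all heavy points lie in $B_{2\delta}(\sigma_0)\cup B_{2\delta}(-\sigma_0)$ for some $\sigma_0$. This proves the first bound.

For the second, let $T$ be the part of the separated set that lies in one of these two balls. Distinct points of $T$ have inner product in $[1-4\delta,1-\delta)$, so each belongs to the far set of the other. Let $U=\sum_{\sigma\in T}u(\sigma)$. Every point of $T$ with $u(\sigma)\le U/2$ has $X_\delta(\sigma)\le2u(\sigma)/U$, and there is at most one other point. Each ball therefore contributes at most $3$. ∎

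Lemma A.1 controls only distances smaller than the radius removed from the denominator. To close this gap we use two radii. A crude bound at the larger radius controls an annulus, and the bound at the smaller radius then improves itself.

**Proposition A.1.** Let $\ell$ be rough. There is $\delta_2>0$ such that the following holds for large $N$ and every prior. If $S\subseteq[N]$ and $s\in[0,1]$ satisfy $t:=1-(1-s)(1-2|S|/N)\in(0,\delta_2]$, then

$$\Pr\big(\mathrm{gap}(\boldsymbol\sigma)\ge\gamma,\ \ H_s(\boldsymbol\sigma^S)-H(\boldsymbol\sigma)\le c_0mD(t)\big)\le\frac{144}\gamma\,e^{-c_0mD(t)}. \tag{7}$$

*Proof.* Let $A$ and $c_0$ be as in Lemma A.1. They do not depend on any radius.

**Choice of radii.** Fix $\eta\in(0,1)$ with $\eta^{a-1}>A^2$. There are arbitrarily small $\delta_0$ with $R(\eta\delta_0)\ge A^2R(\delta_0)$. Otherwise $R(\eta^j\delta)\le A^{2j}R(\delta)$ for some $\delta$ and all $j$, which contradicts $R(t)\ge ct^{a-1}$.

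Choose such a $\delta_0<1/4$ and put $\delta_2=\eta\delta_0$. We take $\delta_0$ small enough that (2) holds with $(c,\delta)=(c_0,\delta_2)$ and that

$$V_{2\delta_0}^2\,e^{-c_0mD(\delta_2)}\to0\quad\text{as }N\to\infty. \tag{8}$$

This is possible because $(\eta\delta_0)^a/(\delta_0\log(e/\delta_0))\to\infty$ as $\delta_0\to0$. By continuity, there is $\delta_1\in(\delta_2,\delta_0)$ with $R(\delta_1)=AR(\delta_0)$. Then $R(\delta_2)\ge AR(\delta_1)$. So part 2 of Lemma A.1 applies to $\Psi_{\delta_0}$ for all $t\le\delta_1$, and to $\Psi_{\delta_1}$ for all $t\le\delta_2$.

**Total mass.** Let $M_j=\sum_\sigma\mathbb E\Psi_{\delta_j}(\sigma)<\infty$ for $j=0,1$. Lemmas A.2 and A.3 give $M_0\le16V_{2\delta_0}/\gamma$.

Let $\mathcal T$ be the random set of those $\sigma$ with $H(\tau)>H(\sigma)$ for all $\tau\in B_{\delta_1}(\sigma)\setminus\{\sigma\}$. Distinct points of $\mathcal T$ are at distance greater than $\delta_1$. Since $\min\{x,1\}\le\psi(x)$, the same two lemmas give

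$$M_1\le\frac4\gamma\Big(8+\sum_\sigma\mathbb E\big[\Psi_{\delta_1}(\sigma)\mathbf 1\{\sigma\notin\mathcal T\}\big]\Big).$$

We take a union bound over the point $\tau$ that witnesses $\sigma\notin\mathcal T$, and apply Lemma A.1 with $s=0$.

- Points with $t(\sigma,\tau)\le\delta_2$ contribute at most $M_1e^{-c_0mD(2/N)/4}$, by (2).
- For points with $\delta_2<t(\sigma,\tau)\le\delta_1$, we use $\Psi_{\delta_1}\le\Psi_{\delta_0}$. They contribute at most $M_0V_{\delta_1}e^{-c_0mD(\delta_2)}$, which tends to zero by (8).

For large $N$ we obtain $M_1\le36/\gamma+M_1/2$, that is, $M_1\le72/\gamma$.

**Conclusion.** By (6) and Lemma A.1, the probability in (7) is at most $2M_1e^{-c_0mD(t)}$. ∎

*Proof of Theorem 3.1.* Take $s=0$ in (7), and sum over $0<2|S|/N\le\delta_2$ using (2). The probability that $\mathrm{gap}(\boldsymbol\sigma)\ge\gamma$ and $\boldsymbol\sigma$ is not $(c_0,\delta_2)$-frozen is at most $(144/\gamma)e^{-c_0mD(2/N)/4}$. Since $ND(1/N)\to\infty$, the theorem follows with $\delta=\delta_2$ and a small enough $c\le c_0$. ∎

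### A.3 Proofs of Proposition 3.1 and Corollary 3.1

Let $h(\sigma)=\ell(\langle g_1',\sigma\rangle)-\ell(\langle g_1,\sigma\rangle)$. By exchangeability, $\mathbb E\,\mu_G(h)=\mathrm{gen}=-\mathbb E\,\mu_{G^{(1)}}(h)$. The two partition functions have the same law, so for every prior

$$\mathbb E\,\mathrm{KL}(\mu_G\,\|\,\mu_{G^{(1)}})=\beta\,\mathrm{gen}. \tag{9}$$

In particular, $\mathrm{gen}\ge0$.

*Proof of part 1.* Let $\mu^-$ be the posterior without the first example. For $\theta\in[0,1]$, let $\mu^\theta\propto e^{-\theta\beta h}\mu_G$. This path joins $\mu_G$ to $\mu_{G^{(1)}}$, and $\mu^\theta\ge e^{-\beta}\mu^-$ along it. Therefore

$$2\,\mathrm{gen}=\beta\int_0^1\mathbb E\,\mathrm{Var}_{\mu^\theta}(h)\,d\theta\ \ge\ \beta e^{-\beta}\,\mathbb E\,\mathrm{Var}_{\mu^-}(h).$$

Let $\rho,\rho'$ be independent samples from $\mu^-$. They are independent of $g_1$ and $g_1'$. Using $f\ge K^{-1}$,

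$$\mathbb E\,\mathrm{Var}_{\mu^-}(h)=\mathbb E\,\mathrm{Var}_{g_1}\big(\ell(\langle g_1,\rho\rangle)-\ell(\langle g_1,\rho'\rangle)\big)\ge\frac{\mathbb E\,D(1-\langle\rho,\rho'\rangle)}K\ge\frac{D(1)}K\,\mathbb E\big(1-|\langle\rho,\rho'\rangle|\big).$$

Every atom of $\mu^-$ or of $\mu_G$ has mass at most $e^{\beta m}2^{-N}$. Since $\alpha\beta<\log2$, there is $\delta\in(0,1)$ such that, for large $N$,

$$2V_\delta\,e^{\beta m}2^{-N}\le1/2. \tag{10}$$

Then $1-|\langle\rho,\rho'\rangle|>\delta$ with probability at least $1/2$. Hence $\mathrm{gen}\ge\beta e^{-\beta}D(1)\delta/(4K)$. ∎

*Proof of part 2.* With random labels, $L$ is constant. Differentiating in the inverse temperature gives

$$\mathbb E\log Z+\beta mL=m\int_0^\beta\mathrm{gen}(\beta')\,d\beta'.$$

The integrand is nonnegative. The bound of part 1 holds with a single $\delta$ for all $\beta'\le\min\{\beta,(\log2)/(2\alpha)\}$. So the right side is at least $3\gamma\beta m$ for some $\gamma>0$.

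Replacing one example changes $\log Z$ by at most $\beta$. By McDiarmid's inequality, $\log Z\ge-\beta m(L-2\gamma)$ with probability at least $1-e^{-2\gamma^2m}$. On this event,

$$\mu_G(\mathrm{gap}<\gamma)\le e^{-\beta m(L-\gamma)}/Z\le e^{-\beta\gamma m}.\qquad∎$$

Corollary 3.1 follows from Theorem 3.1 and part 2 by a union bound, after decreasing $c$.

### A.4 Proof of Theorem 3.2

*Part 1.* Take $\delta$ from (10), and apply Lemma A.1 with $F=F_\delta(\sigma)$, $b=0$, $\lambda=1$ and $s=0$. By (10), $\mu_G(\sigma)\le\Psi\le2\mu_G(\sigma)$. By (1), there is $t_0>0$ with $R(t)\ge AR(\delta)$ for all $t\le t_0$. Summing over $\sigma$ gives

$$\Pr\big(H(\boldsymbol\sigma^S)-H(\boldsymbol\sigma)\le c_0mD(t)\big)\le2e^{-c_0mD(t)}\qquad\text{for }0<t=2|S|/N\le t_0 .$$

Now sum over $S$ using (2).

*Part 2.* Apply part 1 of Lemma A.1 with $F=\Sigma_N$, $b=0$ and $\lambda=1$, so that $\Psi=\mu_G(\sigma)$. Summing over $\sigma$ gives

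$$\mathbb E\big[H_s(\boldsymbol\sigma^S)-H(\boldsymbol\sigma)\big]\le C_0mD(t),\qquad t=1-(1-s)(1-2|S|/N)\in(0,1]. \tag{11}$$

Take $s=0$ and $S=\{j\}$. Since $\pi$ is uniform, the KL divergence between the laws of $(G,\boldsymbol\sigma)$ and $(G,\boldsymbol\sigma^S)$ is $\beta$ times the left side of (11). By concavity of $D$, it is at most $2C_0\alpha\beta ND(1/N)$.

The Bretagnolle–Huber inequality states that $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. It gives

$$\tfrac12e^{-2C_0\alpha\beta ND(1/N)}\le\mathbb E\sum_\sigma\min\{\mu_G(\sigma),\mu_G(\sigma^S)\}\le2\Pr\big(H(\boldsymbol\sigma^S)\le H(\boldsymbol\sigma)\big).$$

Summing over $j$ proves part 2.

*The equivalence.* If (1) holds, part 1 gives $\mathbb EJ\le Ne^{-cND(1/N)}\to0$. If (1) fails, monotonicity of $R$ gives $ND(1/N)=R(1/N)\le C'\log N$ for some $C'$ and infinitely many $N$. Take $\beta\le1$ and $\alpha\beta$ small enough. Then part 2 shows that $\mathbb EJ\to\infty$ along these $N$. ∎

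### A.5 Proof of Theorem 3.3

The triangle inequality gives

$$W(\mu_G,\mu_{G^{(1)}})\le W(\mu_G,\nu_G)+W(\nu_G,\nu_{G^{(1)}})+W(\nu_{G^{(1)}},\mu_{G^{(1)}}). \tag{12}$$

Taking expectations yields $\mathrm{stab}(\mu)\le2\,\mathrm{err}(\nu)+\mathrm{stab}(\nu)$. The upper bound on $\mathrm{stab}(\mu)$ follows from $W\le2\,\mathrm{TV}$, Pinsker's inequality and (9). It remains to prove $\mathrm{stab}(\mu)\ge c$. We may assume $\varepsilon\le1$, and we set $\gamma=\varepsilon/8$.

**Nearby configurations have similar gaps.** If $t(\sigma,\tau)\le\delta$, the variables $Y_i=|\ell(\langle g_i,\sigma\rangle)-\ell(\langle g_i,\tau\rangle)|\in[0,1]$ have mean at most $\sqrt{KD(\delta)}$. Choose $\theta$ with $\alpha(\theta\gamma/2-1)\ge2\log8$. Then choose $\delta$, no larger than the radius in Theorem 3.1, with $\sqrt{KD(\delta)}\le\min\{e^{-\theta},\gamma/2\}$. Since $\mathbb Ee^{\theta Y_i}\le1+e^\theta\,\mathbb EY_i\le e$, for large $N$ we have

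$$\Pr\Big(\sum_iY_i>\gamma m/2\Big)\le e^{-m(\theta\gamma/2-1)}\le8^{-N}.$$

There are at most $4^N$ pairs. So with probability at least $1-2^{-N}$,

$$|\mathrm{gap}(\sigma)-\mathrm{gap}(\tau)|\le\gamma\quad\text{whenever }t(\sigma,\tau)\le\delta. \tag{13}$$

**Overfitting mass must move.** Given the data, let $(\boldsymbol\sigma,\boldsymbol\sigma')$ be an optimal coupling of $\mu_G$ and $\mu_{G^{(1)}}$. Let $\chi$ be the continuous function that equals $0$ below $3\gamma$, equals $1$ above $4\gamma$, and is linear in between. Put $\varphi(\sigma)=h(\sigma)\chi(\mathrm{gap}(\sigma))$, with $h$ as in Appendix A.3 and the gap computed on $G$. By exchangeability,

$$\mathbb E\varphi(\boldsymbol\sigma)=\mathbb E\big[\mathrm{gap}(\boldsymbol\sigma)\,\chi(\mathrm{gap}(\boldsymbol\sigma))\big]\ge\mathrm{gen}-4\gamma\ge\varepsilon/2 .$$

The gaps on $G$ and $G^{(1)}$ differ by at most $1/m$. Exchanging $g_1$ and $g_1'$ therefore gives $\mathbb E\varphi(\boldsymbol\sigma')\le-\varepsilon/2+1/(\gamma m)$. Define the event

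$$\mathcal E=\big\{\boldsymbol\sigma\ne\boldsymbol\sigma',\ \ \max\{\mathrm{gap}(\boldsymbol\sigma),\mathrm{gap}(\boldsymbol\sigma')\}\ge3\gamma\big\}.$$

Since $|\varphi(\boldsymbol\sigma)-\varphi(\boldsymbol\sigma')|\le2\cdot\mathbf 1_{\mathcal E}$, we have $\Pr(\mathcal E)\ge\varepsilon/2-o(1)$.

**It must move far.** Suppose that $\mathcal E$ and (13) hold and that $t(\boldsymbol\sigma,\boldsymbol\sigma')\le\delta$. Then each sample has gap at least $2\gamma-1/m\ge\gamma$ on its own data. By Theorem 3.1, outside an event of probability $o(1)$, each is frozen for its own data. Writing $H'$ for the loss on $G^{(1)}$, we would then have

$$2cmD(2/N)<[H(\boldsymbol\sigma')-H(\boldsymbol\sigma)]+[H'(\boldsymbol\sigma)-H'(\boldsymbol\sigma')]\le2,$$

which is false for large $N$. Thus $\Pr(t(\boldsymbol\sigma,\boldsymbol\sigma')>\delta)\ge\varepsilon/2-o(1)$. Since $\|\sigma-\tau\|=\sqrt{2t(\sigma,\tau)}$, we conclude that $\mathrm{stab}(\mu)\ge\sqrt{2\delta}\,\varepsilon/4$ for large $N$. ∎

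### A.6 Proofs of Theorem 3.4 and Corollary 3.2

*Proof of Theorem 3.4.* With random labels, the pair $(G,G_s)$ is exchangeable. By (11) with $S=\emptyset$,

$$\mathbb E\,\mathrm{KL}(\mu_G\,\|\,\mu_{G_s})=\beta\,\mathbb E[H_s(\boldsymbol\sigma)-H(\boldsymbol\sigma)]\le\beta C_0mD(s).$$

Pinsker's inequality gives the upper bound.

For the lower bound, take $\gamma$ from part 2 of Proposition 3.1 and $\delta_2$ from Proposition A.1. Put $\delta=\delta_2/2$.

First suppose that $s\le\delta$. If $2|S|/N\le\delta$, the parameter $t$ in (7) satisfies $\max\{s,2|S|/N\}\le t\le\delta_2$. We sum (7) over these sets, including $S=\emptyset$. Together with (2) and Proposition 3.1, this gives

$$\Pr\big(\exists\tau\in B_\delta(\boldsymbol\sigma):H_s(\tau)\le H(\boldsymbol\sigma)\big)\le\frac{144}\gamma e^{-c_0mD(s)}+o(1)=:\epsilon_N(s),$$

where the $o(1)$ term does not depend on $s$. The same bound holds with the two data sets exchanged.

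Let $(\boldsymbol\sigma,\boldsymbol\sigma')$ be an optimal coupling of $\mu_G$ and $\mu_{G_s}$. Either $H_s(\boldsymbol\sigma')\le H(\boldsymbol\sigma)$ or $H(\boldsymbol\sigma)\le H_s(\boldsymbol\sigma')$. So if $t(\boldsymbol\sigma,\boldsymbol\sigma')\le\delta$, one of the two exceptional events occurs. Hence

$$\mathbb E\,W(\mu_G,\mu_{G_s})\ge\sqrt{2\delta}\,\big(1-2\epsilon_N(s)\big).$$

Now suppose that $s>\delta$. Since $(1-s)^2\le1-\delta/2$, there is a standard Gaussian matrix $G''$, jointly Gaussian with $(G,G_\delta)$, such that both $(G,G'')$ and $(G_\delta,G'')$ have the law of $(G,G_s)$. The triangle inequality through $\mu_{G''}$ gives

$$\mathbb E\,W(\mu_G,\mu_{G_\delta})\le2\,\mathbb E\,W(\mu_G,\mu_{G_s}).$$

The two cases prove the theorem with $c=\sqrt{\delta/2}$. ∎

*Proof of Corollary 3.2.* Case 1 follows from Theorem 3.4 and (12), with $G_{s_N}$ in place of $G^{(1)}$.

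In case 2, let $P(G)$ be the output, and use the same seed on both inputs. The Hermite expansion gives the standard bound

$$\mathbb E\|P(G)-P(G_s)\|^2\le2\big(1-(1-s)^{d_N}\big)\,\mathbb E\|P(G)\|^2\le2d_Ns\,\mathbb E\|P(G)\|^2 .$$

We may assume $d_N\ge1$. Take $s_N=(d_NN^{1/a})^{-1/2}$. Then $d_Ns_N\to0$ and $ND(s_N)\ge cNs_N^a\to\infty$, so case 1 applies. ∎
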